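# Exact Worst Cases of Continuous-time Accelerated First-order Methods via Performance Estimation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time performance estimation problems have been used to bound the error of ordinary differential equation (ODE) models of accelerated methods. We compute their optimal values exactly, for classes of dampings that contain the standard models. The sign of one differential expression in the damping separates two regimes. Under strong damping, the worst case is a single descent on a one-dimensional Huber function. Under weak damping, it is a limit of balls that bounce rapidly near the minimizer and are then thrown uphill once. In both regimes, the optimal multiplier is built from a quotient of two solutions of scalar linear ODEs. In particular, we obtain the exact function-value guarantees of the ODEs for the triple momentum method and the information-theoretic exact method.

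## 1 Introduction

We study the minimization of a convex function $f$ on $\mathbb R^d$ by the ODE

$$\ddot x+\alpha(t)\dot x+2\nabla f(x)=0,\qquad \dot x(0)=0. \tag{1}$$

Suitable dampings $\alpha$ give models of Nesterov's methods (AGM, AGM-SC), the optimized gradient method (OGM), the triple momentum method (TMM) and the information-theoretic exact method (ITEM).

Ushiyama, Sato and Matsuo (2024), hereafter USM, formulated the worst case of (1) as a performance estimation problem (PEP), called cPEP⋆. They bounded its value through a chain of relaxations and pointed out two unsatisfactory features of the outcome. Their function-value bounds blow up as the damping approaches that of TMM or ITEM. Also, using a finite smoothness constant makes their rates worse.

We ask for the optimal value of the problem itself. The answer removes both features and identifies the step of the chain that loses information.

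### 1.1 Contributions

**Closed-form optimal values.** We determine exact finite-time worst cases for all eight models listed in Section 1.6 of USM. For AGM-SC, the horizon must exceed a fixed threshold.

**Two kinds of worst case.** The regimes are separated by the sign of $\alpha^2+3\dot\alpha-9\mu$. The damping $a/t$ with $a>3$ passes through both on strongly convex functions, and we also solve this case for large horizons.

**An explicit optimal multiplier.** In these cases, the inequalities retained by cPEP⋆ suffice. The loss comes from treating position and velocity as independent in the dual problem.

### 1.2 Notations and settings

For $0\le\mu<L\le\infty$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth functions having a minimizer $x^\star$ with value $f^\star$. When $L=\infty$, only differentiability is required.

The damping is positive and smooth on $(0,T]$. Solutions are $C^1$ on $[0,T]$ and satisfy (1) for $t>0$. Our upper bounds hold for every solution, so uniqueness is not needed. We use the initial conditions appearing in USM's theorems:

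$$W=\sup\frac{f(x(T))-f^\star}{\|x(0)-x^\star\|^2},\qquad W^+=\sup\frac{f(x(T))-f^\star}{f(x(0))-f^\star+\frac\mu2\|x(0)-x^\star\|^2}.$$

All suprema run over the dimension, $f\in\mathcal F_{\mu,L}$ and the solutions.

### 1.3 Related works

#### 1.3.1 ODE approach and analysis

Su et al. (2016) introduced the damping $a/t$. They proved the rate $t^{-2}$ for convex functions and $t^{-2a/3}$ for strongly convex ones. Aujol et al. (2022) obtained the sharp exponent $2\alpha/3$ for small constant damping. Pasechnyuk-Vilensky and Takáč (2026) determined the exact asymptotic exponents for all constant dampings. Systematic searches for Lyapunov functions appear in Suh et al. (2022) and Moucer et al. (2023).

Our contribution concerns exact finite-time values, and we do not claim these exponents. Nor do we claim the values $1/T^2$ and $4/T^2$ for the OGM and OGM-G ODEs on $\mathcal F_{0,\infty}$, which equal known bounds.

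#### 1.3.2 Performance estimation problem

PEP and the use of Huber functions as worst cases go back to Drori and Teboulle (2014). Kim and Yang (2023b) introduced a continuous version. Theorem 3.2 has the same form as the Huber branch of the gradient descent formula conjectured by Taylor et al. (2017) and proved by Kim (2024). Huber functions also appear in recent tight analyses of Nesterov's method for smooth convex functions (Suh et al., 2026).

For strongly convex functions, discrete methods designed for the function value are now known (Kim et al., 2026; Drori, 2026). Those works choose the best method, whereas we evaluate a given ODE.

### 1.4 Brief review on cPEP⋆

Fix a point $z$ and put $\xi=x-z$ and $\phi=f(x)-f(z)$. Strong convexity gives

$$B:=\langle\nabla f(x),\xi\rangle-\phi-\tfrac\mu2\|\xi\|^2\ge0.$$

For scalar functions $\lambda$ and $P$, define

$$E=\lambda\left(\phi+\tfrac14\|\dot\xi\|^2\right)+\tfrac12\dot\lambda\langle\xi,\dot\xi\rangle+P\|\xi\|^2.$$

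Differentiating along (1) gives

$$\dot E=-\dot\lambda B-\tfrac14(2\alpha\lambda-3\dot\lambda)\|\dot\xi\|^2+\tfrac12(4P+\ddot\lambda-\alpha\dot\lambda)\langle\xi,\dot\xi\rangle+(\dot P-\tfrac\mu2\dot\lambda)\|\xi\|^2. \tag{2}$$

USM's modified dual problem corresponds to setting $4P=\alpha\dot\lambda-\ddot\lambda$ and requiring each remaining term to be nonpositive. The fastest growing multiplier it allows is a positive solution of $\dot\Lambda=\frac23\alpha\Lambda$. Put

$$\theta=\frac{\alpha^2+3\dot\alpha}{18},\qquad \Gamma=\alpha^2+3\dot\alpha-9\mu,\qquad \Omega=-\frac{2\Gamma}{9\Lambda}.$$

For $\lambda=\Lambda$ and this choice of $P$, the function $E$ becomes

$$H=\Lambda\left(\phi+\tfrac14\|\dot\xi+\tfrac23\alpha\xi\|^2-\theta\|\xi\|^2\right),\qquad \dot H=-\dot\Lambda B+\tfrac14\Lambda^2\dot\Omega\|\xi\|^2, \tag{3}$$

where $\Lambda\dot\Omega=\frac2{27}(2\alpha^3-9\ddot\alpha-18\mu\alpha)$.

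### 1.5 Our setting for the exact solution

The answers are expressed through a forward and a backward scalar ODE:

$$\begin{aligned}
\ddot S+\alpha\dot S+2\mu S&=2,& S(0)=\dot S(0)&=0,& p&:=1-\mu S,\\
\ddot U-\alpha\dot U+2\mu U&=2,& U(T)=\dot U(T)&=0,& q&:=1-\mu U.
\end{aligned}$$

Thus $p$ solves (1) for $f(x)=\mu x^2/2$. The equivalent Volterra equations

$$\dot S(t)=2\int_0^t e^{-\int_u^t\alpha}p(u)\,du,\qquad -\dot U(t)=2\int_t^T e^{-\int_t^u\alpha}q(u)\,du \tag{4}$$

show that $S,U\in C^1([0,T])$ even if $\alpha$ is singular at $0$. They also give $\dot U(0)=0$ when $\int_0\alpha=\infty$.

A subscript $T$ denotes the value at $T$. When $p_T>0$, set

$$A=\frac{(1+p_T)S_T}{p_T^2}.$$

This equals $(p_T^{-2}-1)/\mu$ for $\mu>0$ and $2S_T$ for $\mu=0$.

For $\mu>0$, let $s_0$ be the last zero of $q$ in $(0,T)$, with $s_0=0$ if there is none. Set

$$J(s)=\frac{\dot q(s)^2}{2\mu(1-q(s)^2)},\qquad M=\sup_{s_0<s<T}\frac{J(s)}{\Lambda(s)}.$$

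### 1.6 Key ODE models and summary of results

Time is rescaled in each model so that the gradient has coefficient 2. The AGM and OGM ODEs then coincide.

**Table 1:** Exact worst cases.

| ODE | $\alpha(t)$ | Class | Exact value |
|---|---|---|---|
| AGM/OGM family | $a/t$, $a\ge3$ | $\mathcal F_{0,L}$ | $W^{-1}=\frac{4T^2}{a+1}+\frac2L$ |
| ITEM | $3\sqrt\mu\coth(\sqrt\mu t)$ | $\mathcal F_{\mu,L}$ | $W^{-1}=\frac2\mu\left(\cosh^4\frac{\sqrt\mu T}2-1\right)+\frac2L$ |
| OGM-G, ITEM-G | the above, at time $T-t$ | as above | $\sup\frac{\lVert\nabla f(x(T))\rVert^2}{f(x(0))-f^\star}=4W$, with $W$ as above |
| TMM | $3\sqrt\mu$ | $\mathcal F_{\mu,\infty}$ | $W^+=1-\sqrt{1-(2e^{-\sqrt\mu T}-e^{-2\sqrt\mu T})^2}$ |
| AGM-SC | $2\sqrt{2\mu}$ | $\mathcal F_{\mu,\infty}$ | $W^+=e^{-2\alpha T/3}\max_{v>0}\frac{v^2e^{4v/3}}{e^{2v}-(1+v)^2}$ for $T>u_*$ (Theorem 3.1) |
| Unified AGM | $\nu(\tanh\nu t+3\coth\nu t)$, $\nu^2=\mu/2$ | $\mathcal F_{\mu,\infty}$ | $W=M$ (Theorem 3.3) |

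## 2 Solving the continuous performance estimation problem

We first construct the multipliers and then illustrate them with the TMM ODE.

### 2.1 Dual problem without modification

A *pair* consists of scalar functions $r,w$ satisfying, for some constants $c,c'$,

$$\ddot r+\alpha\dot r+2\mu r=-2c,\qquad \ddot w-\alpha\dot w+2\mu w=-2c'. \tag{5}$$

Differentiation shows that

$$I=\dot r\dot w+2(cw+c'r+\mu rw)$$

is constant. Where $r,w>0$, define $E$ by choosing

$$\lambda=\frac wr,\qquad \rho=\frac{\dot r}r,\qquad P=\frac{c'-c\lambda}{2r}-\frac{\rho\dot\lambda}4.$$

**Lemma 2.1.** *Along every solution of (1),*

$$\dot E=-\dot\lambda B-\tfrac14(2\alpha\lambda-3\dot\lambda)\|\dot\xi-\rho\xi\|^2.$$

*Hence $E$ is nonincreasing wherever*

$$0\le\dot\lambda/\lambda\le\tfrac23\alpha. \tag{6}$$

*If $\dot w(T)=0$, then at time $T$,*

$$E=\lambda\phi+\frac\lambda4\|\dot\xi-\rho\xi\|^2+\frac{c'-c\lambda}{2r}\|\xi\|^2. \tag{7}$$

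*Proof.* Substituting $w=\lambda r$ in (5) gives

$$4P+\ddot\lambda-\alpha\dot\lambda=\rho(2\alpha\lambda-3\dot\lambda). \tag{8}$$

This identifies the cross term in (2). Now take $f(u)=cu+\mu u^2/2$, $z=0$ and $\xi=r$. Then $B=0$ and $E=I/4$, so (2) forces

$$\dot P-\tfrac\mu2\dot\lambda=-\tfrac14(2\alpha\lambda-3\dot\lambda)\rho^2.$$

This completes the square. Finally, $\dot w(T)=0$ means $\dot\lambda=-\lambda\rho$ at $T$, which gives (7). ∎

Completing a square with a positive solution is Jacobi's classical device from the calculus of variations.

For lower bounds, let $f_{c,L}\in\mathcal F_{\mu,L}$ be the even Huber function with $f_{c,L}(0)=0$ and

$$f_{c,L}'(u)=\min\{Lu,\ c+\mu(u-c/L)\}\qquad(u\ge0).$$

If $c>0$, $r\ge0$ and $\dot r(0)=0$, then $x=c/L+r$ solves (1), and

$$f_{c,L}(x)=\frac{c^2}{2L}+cr+\frac\mu2r^2. \tag{9}$$

### 2.2 Optimal solution for the TMM ODE

Let $\mu>0$ and let $\alpha\ge3\sqrt\mu$ be constant. Then $p$ is positive and decreasing. Put $\eta=1-\sqrt{1-p_T^2}$, so that $0<\eta<p_T^2$, and take

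$$r(t)=p(t)-\eta,\qquad w(t)=p_T\,p(T-t)-\eta,\qquad c=c'=\mu\eta. \tag{10}$$

Both functions are positive, and $\lambda$ increases. Appendix B.1 verifies the upper inequality in (6).

Since $p_T^2=\eta(2-\eta)$, we have $\lambda(0)=\eta$ and $P(0)=\mu\eta/2$. Also $\lambda(T)=1$ and $\dot w(T)=0$. Lemma 2.1 with $z=x^\star$ gives

$$f(x(T))-f^\star\le E(T)\le E(0)=\eta\left(f(x(0))-f^\star+\tfrac\mu2\|x(0)-x^\star\|^2\right).$$

Both inequalities are equalities for $\xi=r$ and $\phi=cr+\mu r^2/2$. Letting $L\to\infty$ in (9) proves $W^+=\eta$.

## 3 Main results

The remaining proofs are given in Appendices A–D.

### 3.1 For constant damping

**Theorem 3.1.** *Let $\mu>0$, $L=\infty$, and let $\alpha>0$ be constant.*

*(i) If $\alpha\ge3\sqrt\mu$, then $W^+=1-\sqrt{1-p_T^2}$ for every $T>0$.*

*(ii) If $\alpha<3\sqrt\mu$, consider*

$$\kappa(u)=\frac{e^{2\alpha u/3}\,\dot p(u)^2}{2\mu(1-p(u)^2)}$$

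*between $0$ and the first zero of $p$, or on $(0,\infty)$ if there is none. It has an interior maximizer $u_*$, and $W^+=\kappa(u_*)e^{-2\alpha T/3}$ for every $T>u_*$.*

For the TMM ODE, $W^+\sim2e^{-2\sqrt\mu T}$. This order could also be obtained by integrating USM's bound for the extrapolated point $x+\dot x/(2\sqrt\mu)$; the exact value is the new information.

For the AGM-SC ODE, numerical evaluation gives $\kappa(u_*)\approx1.287$ and $\sqrt{2\mu}\,u_*\approx2.54$. The corresponding constant in USM's Theorem E.2 is $9$.

### 3.2 For strong damping

**Theorem 3.2.** *Let $0\le\mu<L\le\infty$. Suppose that $\alpha(t)\to\infty$ as $t\downarrow0$ and that $\Gamma\ge0$ on $(0,T]$.*

*(i) Every solution satisfies*

$$f(x(T))\le\min_z\left\{f(z)+\frac{\|z-x(0)\|^2}{2A}\right\},\qquad\text{and}\qquad W=\frac1{2(A+1/L)}.$$

*(ii) If $\mu>0$, then $\sup\|x(T)-x^\star\|/\|x(0)-x^\star\|=p_T$.*

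*(iii) For the reversed damping $\alpha(T-t)$, solutions on $[0,T)$ extend continuously to $T$, and*

$$\sup\frac{\|\nabla f(x(T))\|^2}{f(x(0))-f^\star}=\frac2{A+1/L}.$$

For $\alpha=a/t$ and $\mu=0$, we have $\Gamma=a(a-3)/t^2$ and $S=t^2/(a+1)$. The known constant $(a-1)/2$ in front of $T^{-2}$ therefore improves to the exact constant $(a+1)/4$.

For the ITEM ODE, $\Gamma=0$ and $p=\cosh^{-2}(\sqrt\mu t/2)$. Thus $W\sim8\mu e^{-2\sqrt\mu T}$ for every $L$.

### 3.3 For weak damping

The relevant hypothesis is now

$$\dot\alpha\le0,\qquad \Omega\ge0,\qquad \dot\Omega\le0. \tag{11}$$

**Theorem 3.3.** *Let $\mu>0$ and $L=\infty$. Suppose that $\alpha(t)-3/t$ is smooth on $[0,T]$ and that (11) holds. Normalize $\Lambda$ by $\Lambda(t)/t^2\to1$ as $t\downarrow0$. Then $W=M$.*

The unified AGM ODE of Kim and Yang (2023a) satisfies (11), with $\Omega$ a positive multiple of $\cosh^{-8/3}(\nu t)$.

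So does USM's damping $3\sigma\coth(\sigma t)$ with $\sigma<\sqrt\mu$. Their bound is $\mu/(\mu-\sigma^2)$ times $\sigma^2/\sinh^2(\sigma T)$. The exact factor lies in $[1,2)$. Indeed, $J(s)\to1$ as $s\to T$, and Theorem 3.2 applies to the larger class $\mathcal F_{\sigma^2,\infty}$.

In the last theorem, $\Gamma$ changes sign.

**Theorem 3.4.** *Let $\mu>0$, $L=\infty$, $\alpha=a/t$ with $a>3$, and $\Lambda=t^{2a/3}$. Between $0$ and the first zero of $p$, the function $K=\Lambda\dot S^2/(4S^2)$ has an interior maximizer $s_1$. If $s_0\ge s_1$, then*

$$W=K(s_1)M.$$

*This condition holds for all large $T$, and $T^{2a/3}W\to K(s_1)$.*

## 4 Discussions and conclusions

**Where cPEP⋆ loses information.** For $L=\infty$, our function-value bounds use only the chain rule and $B\ge0$. Both belong to USM's relaxed problem, which therefore has the same value as the original problem in these cases. The improvement comes from keeping the cross term in (2).

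**The role of smoothness.** In Theorem 3.2, the whole effect of $L$ is to replace $A$ by $A+1/L$. The proof uses smoothness only once, after integration. In particular, the guarantee improves as $L$ decreases.

**Remaining cases.** We have not treated shifted gradients, general weights in the initial condition, or finite $L$ outside Theorem 3.2. Short horizons in Theorem 3.1(ii) and intermediate horizons for $a/t$ with $\mu>0$ also remain open.

## A Checking the feasibility of a multiplier

For a pair, put $\delta=\frac23\alpha-\dot\lambda/\lambda$ and $\psi=\lambda/\Lambda$. Then $\dot\psi=-\delta\psi$, and the upper inequality in (6) reads $\delta\ge0$. By (8),

$$E-\psi H=\frac\lambda4\left[-2\delta\langle\xi,\dot\xi\rangle+\left(\dot\delta+\delta\left(3\rho+\tfrac\alpha3-\delta\right)\right)\|\xi\|^2\right]. \tag{12}$$

Let $H_r$ be the value of $H$ for $\xi=r$ and $\phi=cr+\mu r^2/2$. Put $G=I/4-\psi H_r$. Equations (12) and (3) give

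$$G=\frac{\lambda r^2}4\left(\dot\delta+\delta\left(\rho+\tfrac\alpha3-\delta\right)\right),\qquad \dot G=\psi\left(\delta H_r-\tfrac14\Lambda^2\dot\Omega r^2\right). \tag{13}$$

**Lemma A.1.** *Suppose that $r,w,H_r>0$ and $\dot\Omega\ge0$ on $[t_1,t_2]$. Suppose also that $\delta<0$ immediately to the right of $t_1$, and that $\delta(t_1)=0$ or $G(t_1)\le0$. Then on $(t_1,t_2]$, we have $\delta<0$, and $G$ is negative and decreasing.*

*Proof.* If $\delta(t_1)=0$, then $\dot\delta(t_1)\le0$, so $G(t_1)\le0$ in either case. While $\delta<0$, the second identity in (13) makes $G$ strictly decreasing, hence negative. The first then shows that $\delta\exp\int(\rho+\alpha/3-\delta)$ decreases. Thus $\delta$ cannot return to zero. ∎

**Lemma A.2.** *Let $s>0$ be a common simple zero of $r$ and $w$, so that $\lambda$ extends smoothly to $s$. Suppose $\lambda(s)>0$.*

*(a) At $s$, we have $\dot\lambda/\lambda=\alpha+c/\dot r-c'/\dot w$ and $G=0$.*

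*(b) If $\delta(s)=0$, then $\dot\delta(s)=0$, and $\ddot\delta(s)$ has the sign of $-\dot\Omega(s)$. Moreover, $E(t)\to\psi(s)H(s)$ as $t\to s$ along every solution of (1).*

*(c) Suppose $\delta(s)\ge0$ and $c\ge0$. On any interval adjacent to $s$ where $r,w>0$ and $\Omega\ge0\ge\dot\Omega$, we have $\delta\ge0$. If the interval lies to the right of $s$, then $\delta$ is nondecreasing there.*

*Proof.* At $s$, we have $2\dot\lambda/\lambda=\ddot w/\dot w-\ddot r/\dot r$. Together with (5) and (13), this gives (a).

Use the time $\tau$ defined by $d\tau=\Lambda^{1/2}dt$ and $\tau(s)=0$, and let primes on functions denote $\tau$-derivatives. With $X=\Lambda r$, the equations (5) imply

$$X''+\Omega X=-2c,\qquad w'''+\Omega w'=0.$$

Substitute $w=\psi X$ and put $b=-\psi'=\Lambda^{-1/2}\delta\psi$. This gives

$$Xb''+3X'b'=(6c+2\Omega X)b-\Omega'X\psi. \tag{14}$$

If $b(0)=0$, then (14) and its derivative yield $b'(0)=0$ and $4b''(0)=-\Omega'\psi$. Since $\rho$ has only a simple pole, the right side of (12) tends to zero. This proves (b).

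For (c), multiply (14) by $X^2$, so that its left side becomes $(X^3b')'$. Integrating twice gives $b=b(0)+F+\mathcal Kb$, where $F\ge0$ and

$$(\mathcal Kb)(\tau)=\int_0^\tau X(u)^{-3}\int_0^uX^2(6c+2\Omega X)b\,dv\,du.$$

On either side of $0$, the operator $\mathcal K$ preserves nonnegativity. Since $X(u)^{-3}\int_0^uX^2$ is locally bounded, its $k$th power has norm at most $C^k/k!$ on compact intervals. The Neumann series gives $b\ge0$.

To the right of $0$, one integration now gives $b'\ge0$. Since $\Lambda$ increases and $\psi$ does not, $\delta=\Lambda^{1/2}b/\psi$ is nondecreasing. ∎

## B Proofs for strong damping

### B.1 Constant damping (Theorem 3.1(i))

It remains to show that $\delta\ge0$ for the pair (10). Take $\Lambda(0)=1$. Here $\dot\Omega\ge0$, so $H_r\ge H_r(0)>0$ by (3). Also

$$G(0)=\eta\left(\frac\mu2-\frac{\alpha^2}{18}\right)r(0)^2\le0.$$

By Lemma A.1, a negative value of $\delta$ anywhere would force $\delta(T)<0$.

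Regard $Z=\dot p^2$ as a function of $u=1-p$. It satisfies

$$\frac{dZ}{du}=4\mu(1-u)-2\alpha\sqrt Z,\qquad Z(0)=0.$$

The right side is nonincreasing in both $Z$ and $\alpha$. We may therefore compare with $\alpha=3\sqrt\mu$, for which $1-p=(1-e^{-\sqrt\mu t})^2$. With $v=\sqrt{1-p_T}$, this gives $-\dot p(T)\le2\sqrt\mu\,v(1-v)$.

On the other hand, $r(T)=v\sqrt{1+p_T}-v^2\ge v(1-v)$. Hence $\dot\lambda/\lambda=-\dot p/r\le2\sqrt\mu\le\frac23\alpha$ at $T$, so $\delta(T)\ge0$. ∎

### B.2 Singular damping (Theorem 3.2)

**A scalar estimate.** The condition $\Gamma\ge0$ implies $\partial_t(1/\alpha)\le1/3$, so $\alpha\ge3/t$. By Grönwall's inequality, it also preserves $\alpha>3\sqrt\mu$.

The function $n=\dot S/p$ satisfies

$$\dot n=2-\alpha n+\mu n^2,\qquad n(0)=0.$$

It is positive for $t>0$ and cannot reach $1/\sqrt\mu$. Since $\dot p=-\mu np$, we have $p>0$ on $[0,T]$.

Let $n_*=3/(\alpha+\sqrt{\alpha^2-9\mu})$, the smallest root of $2\alpha n_*=3(1+\mu n_*^2)$. From $\Gamma\ge0$,

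$$\dot n_*=-\frac{n_*\dot\alpha}{\sqrt{\alpha^2-9\mu}}\le\frac{n_*}3\sqrt{\alpha^2-9\mu}=2-\alpha n_*+\mu n_*^2.$$

Since $n_*(0+)=0$ and $\mu(n+n_*)<\alpha$, comparison gives $n\ge n_*$. Therefore $1/n+\mu n\le\frac23\alpha$, or equivalently $2\dot n\le1-\mu n^2$. It follows that $\partial_t(S-n^2)\ge-\mu n(S-n^2)$. We have proved

$$\frac1n+\mu n\le\frac23\alpha,\qquad n^2\le S. \tag{15}$$

**The multiplier.** The invariant $I$ of the pair $(S,U)$ gives

$$\dot S\dot U=2(S+pU-S_T),\qquad U(0)=S_T. \tag{16}$$

Take

$$r=\frac{(1+p_T)S_T-S}{p_T},\qquad w=S_T-U,\qquad c=c'=p_T. \tag{17}$$

Then $r(0)=cA$, $r(T)=w(T)=S_T$, and $w(0)=\dot w(0)=\dot w(T)=0$.

Put $\zeta=S/p$. By (15), $0<\dot\zeta/\zeta=n/S\le1/n$. Equation (16) becomes

$$n\dot w=2(w-p_T\zeta).$$

The difference $D=w-p_T\zeta$ satisfies $\dot D=2D/n-p_T\dot\zeta$ and $D(T)=0$. Hence $D>0$ on $(0,T)$. Thus $w$ increases while $r$ decreases, and $\dot\lambda\ge0$.

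Moreover, $\dot w\ge2D\dot\zeta/\zeta$, so $w/\zeta^2-2p_T/\zeta$ is nondecreasing. Comparing with its value at $T$ gives $w\le p_T\zeta(2-\zeta/\zeta_T)$. Therefore

$$\frac{\dot w}w=\frac2n\left(1-\frac{p_T\zeta}w\right)\le\frac1n-\frac{\zeta}{n(2\zeta_T-\zeta)}. \tag{18}$$

Since $r=p_Tp(A-\zeta)$, $A\ge2\zeta_T$ and $n^2\le p\zeta$, we also have

$$-\frac{\dot r}r=\mu n+\frac n{p(A-\zeta)}\le\mu n+\frac{\zeta}{n(2\zeta_T-\zeta)}.$$

Adding these inequalities and using (15) proves (6).

**Function values.** As $t\downarrow0$, we have $\lambda,\dot\lambda\to0$ and $P\to1/(2A)$. Lemma 2.1 gives, for every $z$,

$$f(x(T))-f(z)\le\frac{\|x(0)-z\|^2}{2A}.$$

For $L=\infty$, take $z=x^\star$. Otherwise, use $f(z)\le f^\star+\frac L2\|z-x^\star\|^2$ and minimize over $z$. This gives the upper bound on $W$.

The trajectory in (9) has $x(0)=c(A+1/L)$ and $f(x(T))=\frac12c^2(A+1/L)$, so the bound is attained. The case $L=\infty$ follows by taking a limit.

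**Distances.** Keep $w$ and $c'=p_T$, but take $r=p$, $c=0$ and $z=x^\star$. Then $\dot\lambda/\lambda=\dot w/w+\mu n$, so (15) and (18) give (6). By (7) and $\phi\ge\frac\mu2\|\xi\|^2$,

$$\frac{\|\xi(T)\|^2}{2p_T}\le E(T)\le E(0+)=\frac{p_T}2\|\xi(0)\|^2.$$

Equality holds for $f(x)=\mu x^2/2$.

**Gradient norms.** We reverse time, following the duality idea of Kim et al. (2023). For (17), put $\hat r(t)=w(T-t)$ and $\hat w(t)=r(T-t)$. This is a pair for $\hat\alpha(t)=\alpha(T-t)$. Its multiplier is $\hat\lambda(t)=1/\lambda(T-t)$, so it satisfies (6).

The mechanical energy $f+\frac14\|\dot x\|^2$ is nonincreasing. Hence the speed is bounded and $x(T)$ exists. Take $z=x(T)$ and $g=\nabla f(z)$. Since $\hat\lambda(0)=1$ and $\dot{\hat r}(0)=0$, we have $E(0)=f(x(0))-f(z)$.

With $m(t)=\exp\int_0^t\hat\alpha$,

$$m\dot\xi=-2\int_0^tm\nabla f(x),\qquad m\dot{\hat r}=-2\int_0^tm(c+\mu\hat r).$$

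Here $\int_0^Tm=\infty$ and $\nabla f$ is continuous. Thus, as $t\uparrow T$,

$$\dot\xi=\dot{\hat r}\,(g/c+o(1)),\qquad \xi=\hat r\,(g/c+o(1)),\qquad \phi=\hat r\,(\|g\|^2/c+o(1)).$$

To control the errors, note that (4) and $\partial_t(1/\alpha)\le1/3$ give

$$\dot w(t)\le2\int_0^\infty(1+\alpha(t)u/3)^{-3}du=\frac3{\alpha(t)}.$$

Together with $\dot w/w\le\frac23\alpha$, this yields $\dot w^2/w\le2$. Hence $\hat\lambda\dot{\hat r}^2$ and $\dot{\hat\lambda}\hat r\dot{\hat r}$ are bounded. Their sum is $\dot{\hat w}\dot{\hat r}$, which tends to zero. Substitution in $E$ now gives $E(T-)=\frac A2\|g\|^2$.

Thus $\frac A2\|g\|^2\le f(x(0))-f(z)$. Adding $\|g\|^2/(2L)\le f(z)-f^\star$ proves the upper bound. Equality holds for $f_{c,L}$ and $x=c/L+\hat r$, and the case $L=\infty$ again follows by a limit. ∎

## C Upper bounds for weak damping

Throughout this appendix, $\mu>0$ and $z=x^\star$.

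### C.1 The last throw

Assume (11) on $(s_0,T]$. For $s\in(s_0,T)$, define a pair by

$$w=U(s)-U,\qquad c=c'=q(s),\qquad r(s)=0,\qquad \dot r(s)=\frac{\dot w(s)}{J(s)}. \tag{19}$$

By (4), $\dot w>0$ on $[s,T)$. Evaluating the invariant at $s$ gives $I=2U(s)(1+q(s))$. Evaluating it at $T$ then gives $r(T)=U(s)=w(T)$.

At a zero of $r$ in $(s,T)$, we would have $\dot r\dot w=I-2cw>0$. This is impossible at a first zero, so $r>0$ on $(s,T]$. Moreover,

$$\lambda(s)=J(s),\qquad \lambda(T)=1,\qquad cr(T)+\tfrac\mu2r(T)^2=\tfrac14J(s)\dot r(s)^2. \tag{20}$$

Thus this throw converts a fraction $J(s)$ of its initial kinetic energy into function value at time $T$.

Direct differentiation and Lemma A.2(a) give

$$\frac d{ds}\log\frac J\Lambda=\frac43\alpha+\frac{4q(1-J)}{\dot U}=-4\delta(s), \tag{21}$$

where $\delta$ belongs to the pair starting at $s$.

**Lemma C.1.** *If the derivative in (21) is nonpositive at $s$, then (19) satisfies (6) on $[s,T]$.*

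*Proof.* By Lemma A.2(c), $\delta$ is nonnegative and nondecreasing. Hence $y=\dot\lambda/\lambda=\frac23\alpha-\delta$ is nonincreasing. At $T$, equation (8) reads $\dot y=y(y-\alpha)$. A negative $y(T)$ would give $\dot y(T)>0$, so $y\ge y(T)\ge0$. ∎

With $u=T-s$ and coefficients evaluated at $T$, Taylor expansion gives

$$U(s)=u^2-\frac\alpha3u^3+\frac{\alpha^2+2\dot\alpha-2\mu}{12}u^4+O(u^5),\qquad \frac{\Lambda(T)J(s)}{\Lambda(s)}=1+\theta u^2+O(u^3).$$

In particular, $M\ge1/\Lambda(T)$. If $s_0>0$, then (21) is positive at $s_0$. At least one of the following cases therefore occurs.

1. **$\theta(T)\le0$.** By (3), $\phi(T)\le H(T)/\Lambda(T)\le MH(T)$.
2. **The supremum $M$ is attained at some $s_*\in(s_0,T)$.** Then $\delta(s_*)=0$. Lemmas C.1, 2.1 and A.2(b) give $\phi(T)\le E(T)\le E(s_*+)=MH(s_*)$.
3. **$s_0=0$, and the supremum is approached as $s\downarrow0$.**

In the first two cases, we may replace $H$ by any earlier value as long as $\dot\Omega\le0$ in between.

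### C.2 Constant damping (Theorem 3.1(ii))

Here (11) holds and $q(t)=p(T-t)$. With $\Lambda=e^{2\alpha t/3}$, we have $J(s)/\Lambda(s)=e^{-2\alpha T/3}\kappa(T-s)$.

Since $\theta>0$, the function $\kappa$ initially exceeds its limit $1$ at zero. By (21), it is decreasing at the first zero of $p$. If there is no zero, then $\kappa(u)\to0$ as $u\to\infty$, because both characteristic roots are less than $-\alpha/3$. Hence an interior maximizer $u_*$ exists.

For $T>u_*$, case 2 applies. The upper bound follows from

$$H(0)=\phi(0)+\frac{\alpha^2}{18}\|\xi(0)\|^2\le\phi(0)+\frac\mu2\|\xi(0)\|^2.$$

### C.3 Singular damping (Theorem 3.3)

Since $H(0+)=\|\xi(0)\|^2$, cases 1 and 2 give $W\le M$.

In case 3, equation (4) gives $-\dot U(s)=(q(0)+o(1))s$. The identity (16), which does not depend on the sign of $\Gamma$, gives $q(0)=p_T$. Since $M>0$, it follows that $p_T>0$ and $M=1/(2A)$.

By the mean value theorem, there are points $t_j\downarrow0$ where (21) is nonpositive. Their pairs $(r_j,w_j)$ satisfy (6). We show that they converge to the pair $(r,w)$ in (17), locally in $C^1$ on $(0,T]$. This is clear for $w_j$.

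Choose $k_j$ so that $\bar r_j=k_jp-q(t_j)S$ has terminal value $U(t_j)$. Then $\bar r_j\to r$. Also $r_j-\bar r_j=\epsilon_jv$, where $v$ is a fixed nonzero homogeneous solution with $v(T)=0$. Since $v$ and $p$ are independent, their Wronskian gives $|\partial_t(v/p)|\asymp t^{-3}$ near zero. Hence $|v(t_j)|\to\infty$, and $r_j(t_j)=0$ implies $\epsilon_j\to0$.

The inequalities $w_j/r_j\le1$ give $r\ge w>0$ on $(0,T]$, and $r(0)=cA>0$. Thus (17) satisfies (6). The function-value argument of Appendix B.2 gives $W\le1/(2A)=M$.

### C.4 The damping $a/t$ (Theorem 3.4)

The Bessel-type function $p$ has a first zero. We have $K(0+)=0$ and

$$\frac{\dot K}K=-\frac43\alpha+\frac{4p}{\dot S}-\frac{2\dot S}S.$$

This is negative at that zero, so $s_1$ exists. On $[0,s_1]$, take

$$r=S(s_1)-S,\quad c=p(s_1),\quad c'=1,\quad w(s_1)=0,\quad \dot w(s_1)=-\frac{2S(s_1)}{\dot S(s_1)}.$$

Then $I=2r(0)$. Integrating the equation for $w$ as in (4) shows that $w(0)$ exists and $\dot w(0)=0$. The invariant gives $w(0)=0$, and consequently $\dot w\sim2t/(a-1)$.

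At an interior zero of $w$, we would have $\dot r\dot w=2(r(0)-r)>0$, hence $\dot w<0$. Since $w>0$ just before $s_1$, there is no such zero.

By Lemma A.2(a), $4\delta(s_1)=\dot K(s_1)/K(s_1)=0$. Near zero, $\dot\lambda/\lambda\sim2/t$, so $\delta>0$ there.

Put $t_c=\sqrt{(a^2-9)/(9\mu)}$. Before $t_c$, we have $\dot\Omega>0$, and $H_r$ increases from $H_r(0+)=0$. From $t_c$ on, (11) holds.

- If $t_c<s_1$, Lemma A.2(c) gives $\delta\ge0$ on $[t_c,s_1]$. Lemma A.1 then excludes earlier negative values.
- If $s_1\le t_c$, Lemma A.1 excludes negative values because $G(s_1)=0$.

Thus $\delta\ge0$ throughout. Lemma A.2(b) now forces $\dot\Omega(s_1)\le0$, that is, $s_1\ge t_c$.

For the other inequality in (6), equation (4) gives $\alpha\dot S\ge\frac{2a}{a+1}p\ge c$ on $(0,s_1]$. At a critical point of $\lambda$, equation (8) therefore yields

$$r\ddot\lambda=-2-2\lambda(\alpha\dot S-c)<0.$$

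Since $\dot\lambda(s_1)>0$, there can be no such point.

Lemmas 2.1 and A.2(b) give $\psi(s_1)H(s_1)\le\|\xi(0)\|^2/(2S(s_1))$. As $\lambda(s_1)=2S(s_1)/\dot S(s_1)^2$, this says

$$H(s_1)\le K(s_1)\|\xi(0)\|^2.$$

If $s_0\ge s_1$, case 1 or 2 of Appendix C.1 applies, and $W\le K(s_1)M$.

Finally, continuous dependence on $\alpha$ gives $T-s_0\to\pi/(2\sqrt{2\mu})$ as $T\to\infty$. Also $J\le1$, because $\dot q^2+2\mu q^2$ is nondecreasing and equals $2\mu$ at $T$. Hence $T^{2a/3}M\to1$.

## D Matching lower bounds for weak damping

Fix $s\in(s_0,T)$. We first build a sequence of scalar flights and then realize it with one smooth strongly convex function.

### D.1 A bouncing ball

Choose equally spaced times $t_1<\dots<t_k=s$ with small spacing $h$. Take $t_1=s_1$ for Theorem 3.4 and $t_1=h$ otherwise. Each flight solves

$$\ddot r+\alpha\dot r+2\mu r=-2c_j$$

with its own slope $c_j>0$.

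The first flight starts from rest above zero and first reaches zero at $t_1$. Each later flight leaves zero with the speed at which the preceding one landed. For $2\le j\le k$, choose $c_j$ so that flight $j$ lands at $t_j$.

These slopes exist for small $h$. The landing time is continuous in $c_j>0$, since landings are transversal. The duration tends to zero as $c_j\to\infty$ and exceeds $h$ for small $c_j$. The last flight, from $s$ to $T$, is the appropriate multiple of (19).

Evaluate $H$ on flight $j$ with $\phi=c_jr+\mu r^2/2$. It is continuous at the landings, where it equals $\Lambda\dot r^2/4$. Since $B=0$,

$$\dot H=\tfrac14\Lambda^2\dot\Omega r^2.$$

A short flight with initial speed $v$ has $r\le hv$. Also $\dot\Omega\le0$ on $[t_1,s]$, and the ratios $\Lambda(t_{j+1})/\Lambda(t_j)$ are bounded. Hence $\Lambda r^2\le Ch^2H(t_1)$ there.

The factor $\Lambda\dot\Omega$ is $O(t^{-2})$ in Theorem 3.3 and bounded on $[t_1,s]$ in the other cases. Integration gives $H(s)=(1-O(h))H(t_1)$.

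For the first flight, the three cases are as follows.

- In Theorem 3.1(ii), the speed is at most $2\sqrt{\phi(0)}$, so $r(0)^2\le4h^2\phi(0)$. Thus $H(t_1)=(1-O(h))(\phi(0)+\frac\mu2r(0)^2)$.
- In Theorem 3.3, $\Lambda^2\dot\Omega$ is bounded and $r\le r(0)$. Thus $H(t_1)=(1-O(h))r(0)^2$.
- In Theorem 3.4, $H(t_1)=K(s_1)r(0)^2$.

By (20), the final function value is $J(s)H(s)/\Lambda(s)$. Letting $h\to0$ and optimizing over $s$ gives the claimed values.

### D.2 Realization by a convex function

Fix the flights above. Give each its own coordinate in $\mathbb R^{k+1}$, and define

$$V_j(u)=\frac\mu2u^2+c_j\int_0^u\min\{v_+/\varepsilon,1\}\,dv,$$

$$f_N(x)=\sum_{j=1}^{k+1}V_j(x_j)+\frac N2\sum_{j=1}^k\min\{x_j+x_{j+1}+d_j,\,0\}^2,$$

where $v_+=\max\{v,0\}$ and $\varepsilon,d_j>0$. This function is $\mu$-strongly convex, has a Lipschitz gradient, and has minimum $0$ at the origin. Start from rest at $(r(0),0,\dots,0)$.

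First replace the penalties by elastic walls $x_j+x_{j+1}=-d_j$. During flight $j$, all later coordinates rest at zero. Coordinate $j$ passes zero and meets wall $j$ at $x_j=-d_j$. The reflection changes

$$(\dot x_j,\dot x_{j+1})=(-v,0)\quad\text{into}\quad(0,v),$$

which starts the next flight.

Coordinate $j$ is now at rest at $-d_j$. Since $\mu>0$, it starts moving and loses energy, so $x_j>-d_j$ at all later times. Once $x_{j+1}$ has returned to zero, we have $x_j\ge-d_j+m_j$ from then on, for some $m_j>0$ independent of $d_{j+1}$.

Choose the offsets successively, with $d_{j+1}<m_j$. Coordinate $j+1$ is nonnegative during its flight and never falls below $-d_{j+1}$. Hence wall $j$ is never met again. There are exactly $k$ impacts, each transversal and involving one wall. As $\varepsilon$ and the offsets tend to zero, the flights converge to those of Appendix D.1, because the layers $[-d_j,\varepsilon]$ are crossed at nonzero speed under bounded forces.

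Now fix these parameters and let $N\to\infty$. During a contact, $y=x_j+x_{j+1}+d_j$ satisfies $\ddot y=-4Ny+O(1)$. The contact therefore lasts $O(N^{-1/2})$ and reverses $\dot y$ up to $o(1)$. The tangential velocity changes by $o(1)$. By induction over the impacts, the solution for $f_N$ converges to the elastic trajectory.

Since $f_N(x(T))\ge V_{k+1}(x_{k+1}(T))$, the ratios of Appendix D.1 are approached within $\mathcal F_{\mu,\infty}$. This completes the proofs of Theorems 3.1(ii), 3.3 and 3.4. ∎
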